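# On the Vanishing of Capacity in the Dirty Paper Channel with Strong, Unknown Fast Fading Dirt

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Costa's "writing on dirty paper" channel, a state known to the transmitter costs no rate, however strong it is. We ask what remains of this property when the Gaussian state is multiplied by $cA$, where $A$ is a real i.i.d. fading known to neither terminal, and $c\to\infty$ at fixed transmit power. For an arbitrary fading distribution, we prove that capacity tends to zero if and only if $\Pr[A=0]=0$ and the characteristic function $\varphi$ of $\log|A|$ vanishes at infinity. For some distributions, capacity oscillates between values near zero and values near the capacity of the channel without state. We also study the speed of decay. For positive fading bounded away from zero and infinity, and $0<d<1/2$, capacity is $O(c^{-d})$ exactly when $|\varphi(t)|^2=O(t^{-d})$. This equivalence fails for $1/2<d<1$, but holds for all $0<d<1$ under a peak power constraint. Under the average power constraint, capacity has exact order $c^{-2/3}$ for Rayleigh and log-normal fading, and $c^{-2/3}/\log c$ for Gaussian fading.

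## I. Introduction

The Gel'fand-Pinsker (GP) channel [1] describes a transmitter that knows in advance a state sequence which the receiver does not observe. When the state is additive interference and the noise is Gaussian, Costa [2] showed that the interference causes no loss. His scheme needs the gain with which the interference reaches the receiver, and in a wireless network this gain may change too quickly to be learned.

Several models of this uncertainty have been studied. Compound versions of Costa's channel are treated in [3]–[5]. Rini and Shamai [6] let the state be multiplied by an i.i.d. fading process, with or without fading knowledge at the receiver. When neither terminal knows the fading, they determine capacity to within an additive gap that depends on the fading entropy. Their later work treats fading known at the receiver [7] and discrete states [8]. The aligned image sets method of Davoodi and Jafar [9] gives related outer bounds, accurate to within $o(\log P)$ at high power $P$.

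A bound with an additive gap cannot distinguish a small capacity from a vanishing one. As the state grows stronger, the inner bound of [6] tends to zero, while its outer bound tends to a positive constant or is infinite. This suggests a question which, to our knowledge, has not been considered: *for which fading distributions does strong dirt drive capacity to zero, and how fast?*

In this paper we answer the first part for every distribution. The deciding quantity is the Fourier transform of the distribution of the fading measured in decibels. For the second part, we relate the decay of capacity to the decay of this transform, for positive fading bounded away from zero and infinity. We also find the exact order of capacity for Gaussian, Rayleigh and log-normal fading, where the bounds of [6] allow anything between $c^{-2}$ and a constant. The main tool is an outer bound on the GP rate that has no fixed additive gap.

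Sec. II presents the model and related results. Sec. III characterizes the vanishing of capacity, and Sec. IV studies its speed. Sec. V concludes. The proofs of the theorems are in the appendix.

## II. Dirty Paper Channel with Fast Fading Dirt

The Dirty Paper Channel with Fast Fading Dirt (DPC-FFD) of [6] is the memoryless channel

$$Y=X+cAS+Z,\qquad c>0, \tag{1}$$

where $S,Z\sim\mathcal N(0,1)$ and the real fading $A$ are independent. The state sequence is known non-causally at the transmitter, and the fading sequence is known to neither terminal. The input has average power at most $P>0$. We do not normalize $A$, since its scale can be absorbed in $c$.

By the GP theorem [1], in the form used in [6], the capacity is

$$\mathcal C(P,c)=\sup\ I(U;Y)-I(U;S). \tag{2}$$

The supremum is over *admissible* pairs $(U,X)$: the triple $(U,X,S)$ is independent of $(A,Z)$, $\mathbb E X^2\le P$ and $I(U;S)<\infty$. We write $\mathcal C_{\rm pk}(P,c)$ for the capacity under the peak constraint $|X|\le\sqrt P$. Every admissible pair satisfies

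$$I(U;Y)-I(U;S)\le I(U;Y|S)\le I(X;Y|S)\le\tfrac12\log(1+P). \tag{3}$$

Our results are expressed through the Mellin transform

$$\varphi(t)=\mathbb E\big[\,|A|^{it};\,A\ne0\,\big].$$

Logarithms are natural, and $\mathbb E[\,\cdot\,;\mathcal E]$ is the expectation restricted to the event $\mathcal E$. The positive constants $K,\kappa$ may change from line to line. They may depend on $P$, the distribution of $A$ and other fixed parameters, but never on $c$ or $(U,X)$. We write $f\asymp g$ if $\kappa g\le f\le Kg$ for all large $c$.

*Remark.* **The channel in decibels.** For large $c$,

$$\log|Y|\approx\log|cS|+\log|A|+\frac{X+Z}{cAS}.$$

The input moves $\log|Y|$ by an amount of order $1/c$, and $\log|A|$ acts as additive noise. One therefore expects the values of $\varphi(t)$ for $t$ of order $c$ to matter. This is only a motivation, since an outer bound must also cover binning and rare inputs of very large amplitude.

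### A. Related Results

**Approximate capacity of the DPC-FFD.** For $\operatorname{Var}A=1$ and $h(A)=\frac12\log(2\pi e\alpha)$, the bounds of [6] are

$$\frac12\log\Big(1+\frac P{1+c^2}\Big)\le\mathcal C(P,c)\le\frac12\log\frac{P+1+c^2}{\alpha c^2}+O(1). \tag{4}$$

The outer bound reveals $S$ to the receiver. It gives no information when $A$ has no density.

**Logarithmic pre-coding.** Comesaña and Pérez-González [10] quantize the logarithm of a host signal to protect a watermark against scaling. The inner bounds for Th. 1 and Th. 4 use this idea. We also use the modulo-lattice form of Costa pre-coding from [11].

**Rajchman measures.** A measure whose Fourier transform vanishes at infinity is called a Rajchman measure [12]. For one example we need a theorem of Kaufman [13], in the form [14, Th. 3.1]. If $\Xi$ has the middle-thirds Cantor distribution on $[0,1]$, and $F\in C^2(\mathbb R)$ has $F''>0$, then $|\mathbb E e^{itF(\Xi)}|=O(|t|^{-\gamma})$ for some $\gamma>0$.

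**Entropy and norm inequalities.** Our outer bound uses the known duality between entropy inequalities and norm inequalities [15], [16]. Deriving maximal inequalities from Fourier decay is also classical, see [17]. The versions needed here are proved in the appendix.

## III. Vanishing of Capacity under Strong Dirt

We begin with the main result, which holds along any sequence of state amplitudes.

**Theorem 1. Necessary and sufficient condition for vanishing capacity.**
*Let $A$ have any distribution, let $P>0$ and let $c_n\to\infty$. Then $\mathcal C(P,c_n)\to0$ if and only if $\Pr[A=0]=0$ and*

$$\lim_{n\to\infty}\ \sup_{c_n/M\le t\le Mc_n}|\varphi(t)|=0\qquad\text{for every }M>1. \tag{5}$$

*In particular, $\mathcal C(P,c)\to0$ as $c\to\infty$ if and only if $\Pr[A=0]=0$ and the distribution of $\log|A|$ is a Rajchman measure.*

*Proof:* See App. B. ∎

The criterion does not depend on $P$, and it is easy to evaluate.

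**Lemma 2. Behavior for some fading distributions.** *Let $\Xi$ have the Cantor distribution on $[0,1]$.*

- *If $A$ has a density, then $\mathcal C(P,c)\to0$, even if $h(A)=-\infty$.*
- *If $A$ has an atom, then $\liminf_{c\to\infty}\mathcal C(P,c)>0$.*
- *If $A=1+\Xi$, then $\mathcal C(P,c)\to0$.*
- *If $A=e^{\Xi}$, then $\liminf_{c\to\infty}\mathcal C(P,c)>0$.*

*Proof:* The first case is the Riemann-Lebesgue lemma. An atom at zero is covered directly by Th. 1. For any other atom, Wiener's theorem gives $\lim c^{-1}\int_c^{2c}|\varphi|^2>0$. The third case is Kaufman's theorem with $F(x)=-\log(1+x)$ on $[0,1]$. In the fourth, $|\varphi(\pi3^n)|=\prod_{k\ge1}\cos(\pi3^{-k})>0$ for all $n\ge0$, so (5) fails along every sequence. ∎

The last two distributions are smooth images of each other. They have the same dimension and, up to a constant, the same entropy at every resolution. The entropy that governs (4) therefore cannot decide whether capacity vanishes.

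*Remark 3.* **Receiver side information.** If the receiver knows $A$, capacity stays bounded away from zero as $c\to\infty$ for every fading distribution. This is shown at the end of App. B.

With receiver side information, capacity is also monotone in $c$ [7, Lem. I.2]. Without it, capacity can range over almost the whole interval allowed by (3).

**Theorem 4. Oscillation of capacity.**
*For every $P>0$ and $\varepsilon>0$ there is a fading distribution on $[1,2]$ such that*

$$\liminf_{c\to\infty}\mathcal C(P,c)=0,\qquad\limsup_{c\to\infty}\mathcal C(P,c)\ge\tfrac12\log(1+P)-\varepsilon.$$

*Proof:* See App. C. ∎

## IV. Speed of Decay of Capacity

When $\varphi$ decays slowly, capacity decays at the same polynomial rate as $|\varphi|^2$.

**Theorem 5. Capacity and Fourier decay.**
*Let $A$ take values in a compact subset of $(0,\infty)$, let $P>0$, and consider the condition*

$$|\varphi(t)|^2=O(t^{-d})\qquad(t\to\infty). \tag{6}$$

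*(a) For $0<d<1/2$, $\mathcal C(P,c)=O(c^{-d})$ if and only if (6) holds.*

*(b) For $0<d<1$, $\mathcal C_{\rm pk}(P,c)=O(c^{-d})$ if and only if (6) holds.*

*(c) For $1/2\le d<1$, (6) implies $\mathcal C(P,c)\le c^{-2d/(1+2d)+o(1)}$.*

*(d) For each $1/2<d<1$ there is such a distribution that satisfies (6) and has $\mathcal C(P,c)\ge\kappa c^{-3d/(2+2d)}$ for large $c$. Hence (a) fails for these $d$.*

*Proof:* See App. D. ∎

The supremum of the $d\in[0,1]$ satisfying (6) is the Fourier dimension of the distribution of $\log A$. Whenever it is less than $1/2$, Th. 5 gives it an operational meaning:

$$\dim_F(\log A)=\liminf_{c\to\infty}\frac{-\log\mathcal C(P,c)}{\log c}.$$

The same identity holds for $\mathcal C_{\rm pk}$ whenever the dimension is less than one.

The two constraints differ because an average power constraint lets the transmitter save energy for the rare times at which $|S|$ is small. For smooth fading, this strategy is optimal in order.

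**Theorem 6. Cube-root law.**
*Let $A$ have finite variance and a density of bounded variation, and let $P>0$. For all large $c$,*

$$\frac{\kappa\,c^{-2/3}}{\log c}\le\mathcal C(P,c)\le Kc^{-2/3}.$$

*Both orders are attained:*

- *If $\mathbb E|A|^{-1}<\infty$, then $\mathcal C(P,c)\asymp c^{-2/3}$. This covers Rayleigh fading, log-normal fading, and uniform fading on a closed interval not containing zero.*
- *If $A$ is Gaussian, with any mean, then $\mathcal C(P,c)\asymp c^{-2/3}/\log c$.*

*Proof:* See App. E. ∎

The transmitter stays silent unless $|S|\lesssim c^{-2/3}$, and then sends an antipodal symbol of amplitude about $c^{1/3}$. Causal state knowledge is enough for this. The inner bound in (4) is within a constant additive gap of capacity for these distributions, but it is smaller than capacity by a factor $c^{4/3+o(1)}$.

## V. Conclusion

For a Gaussian state and fading unknown at both terminals, strong dirt drives capacity to zero exactly when the fading is almost surely nonzero and its log-magnitude has a Rajchman distribution. For positive fading bounded away from zero and infinity, a Fourier dimension below one half equals the decay exponent of capacity. We also found the exact order of capacity for Gaussian, Rayleigh and log-normal fading. We have not determined the leading constants in Th. 6, whether Th. 5(a) holds at $d=1/2$, or the best exponent in Th. 5(c) for $d>1/2$.

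## Appendix

### A. Two tools for the outer bounds

Write $Z=Z_1+Z_2$ with independent $\mathcal N(0,1/2)$ terms, and put $W=X+Z_1$. Then $\mathbb EW^2\le P+1$.

A *test function* is a real $C^1$ function $\Psi$ with $|\Psi(y)|+|\Psi'(y)|=O(1+|y|)$. Constants below never depend on $\Psi$. Define

$$H(w,s)=\mathbb E\Psi(w+csA),\qquad\Delta(w,s)=H(w,s)-H(0,s),$$

$$V(s)=\operatorname{Var}\Psi(csA),\qquad\|\Psi\|_*^2=\mathbb E\big[\Psi(cAS)^2+\tfrac12\Psi'(cAS)^2\big].$$

Given a Borel set $\mathcal G\subset\mathbb R^2$ and a weight $\theta:\mathcal G\to(0,\infty)$, let

$$J(s)=\sup_{n\in\mathbb Z}\int_n^{n+1}1_{\mathcal G}(w,s)\frac{\Delta(w,s)^2}{\theta(w,s)}\,dw.$$

**Lemma 7. Outer bound through test functions.** *Let $\mathbb EA^2<\infty$ and $\beta\ge0$, and suppose that every test function satisfies*

$$3\,\mathbb EJ(S)\le\mathbb EV(S)+\beta\|\Psi\|_*^2. \tag{7}$$

*Let $0<\lambda\le1/2$. Every admissible pair with $\Pr[(W,S)\notin\mathcal G]\le\lambda$ satisfies*

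$$I(U;Y)-I(U;S)\le\beta+\mathbb E[\theta(W,S);\mathcal G]+r(\lambda),\qquad r(\lambda)=2\lambda+\lambda\log\frac{\pi(P+2)}{\lambda^2}.$$

*Proof:* We may take $U$ finite. Indeed, finite quantizations of $U$ approximate $I(U;Y)$ and do not increase $I(U;S)$.

Let $k(w)=1/(\pi(1+w^2))$. Let $q$ be the density of $cAS+Z_2+\Gamma$, where the independent term $\Gamma$ is zero with probability $1-\lambda$ and otherwise has density $k$. Put

$$\psi_u=\sqrt{p_{Y|U=u}/q},\qquad\Psi_u(y)=\mathbb E\psi_u(y+Z_2).$$

Since $p_{Y|U=u}\le1$ and $q/k$ is bounded below, $\Psi_u$ is a test function. We denote its associated functions by $H_u,\Delta_u,V_u,J_u$.

We have $\Psi_u'(y)=2\,\mathbb E[Z_2\psi_u(y+Z_2)]$. Bessel's inequality for the orthonormal pair $1,\sqrt2Z_2$ gives

$$\Psi_u(y)^2+\tfrac12\Psi_u'(y)^2\le\mathbb E\psi_u(y+Z_2)^2.$$

Since $\int\psi_u^2q=1$, it follows that

$$(1-\lambda)\|\Psi_u\|_*^2+\lambda\,\mathbb E\int k(w)H_u(w,S)^2dw\le1. \tag{8}$$

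Using $q$ as a reference output density, and then Jensen's inequality over $(A,Z_2)$,

$$I(U;Y)\le\mathbb E\log\psi_U(Y)^2\le\mathbb E\log H_U(W,S)^2.$$

Define

$$F_u(w,s)=(1-\lambda)\Big[H_u(0,s)^2+1_{\mathcal G}(w,s)\frac{\Delta_u(w,s)^2}{\theta(w,s)}\Big]+\lambda k(w)H_u(w,s)^2.$$

On $\mathcal G$, Cauchy-Schwarz gives $H_u^2\le(1+\theta)F_u/(1-\lambda)$. Off $\mathcal G$, we use $H_u^2\le F_u/(\lambda k)$. Hence

$$I(U;Y)\le\mathbb E[\theta;\mathcal G]+\log\frac1{1-\lambda}+\mathbb E\Big[\log\frac{\pi(1+W^2)}\lambda;\mathcal G^c\Big]+\mathbb E\log F_U(W,S).$$

If $p\le\lambda$ is the probability of $\mathcal G^c$, Jensen's inequality bounds the third term by $p\log\big(\pi(1+(P+1)/p)/\lambda\big)$. This increases with $p$, so the second and third terms sum to at most $r(\lambda)$.

Given $(U,X,S)$, the variable $W$ has a Gaussian density $\gamma\le\pi^{-1/2}$, and

$$\sum_n\sup_{[n,n+1]}\gamma\le\int\gamma+\int|\gamma'|<3.$$

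Therefore $\mathbb E[F_U(W,S)|U,X,S]\le\bar F_U(S)$, where

$$\bar F_u(s)=(1-\lambda)\big[H_u(0,s)^2+3J_u(s)\big]+\lambda\int k(w)H_u(w,s)^2dw.$$

Since $H_u(0,s)^2+V_u(s)=\mathbb E\Psi_u(csA)^2$, (7) and (8) give $\mathbb E\bar F_u(S)\le1+\beta$ for each fixed $u$. By Jensen's inequality and the Donsker-Varadhan inequality,

$$\mathbb E\log F_U(W,S)\le\mathbb E\log\bar F_U(S)\le I(U;S)+\log(1+\beta).\qquad∎$$

**Lemma 8. Effect of a small shift.** *Let $A>0$ and let $\mathcal I\subset(0,\infty)$ be a compact interval. Suppose that $f\in C^1$ and $f(\cdot+\delta)$ both vanish outside $\mathcal I$. For all $T>0$,*

$$\int_0^\infty|\mathbb Ef(\delta+sA)-\mathbb Ef(sA)|^2\frac{ds}s\le K_{\mathcal I}\big(\|f\|_2^2+T^{-2}\|f'\|_2^2\big)\,\omega(\delta,T),$$

*where*

$$\omega(\delta,T)=\sup_{t\in\mathbb R}|\varphi(t)|^2\min\{1,\ \delta^2(1+t^2),\ T^2/t^2\}.$$

*If both terms containing $T$ are omitted, the bound holds for $f\in L^2$.*

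*Proof:* Assume $\delta\ne0$. Let $D=f(\cdot+\delta)-f$ and $\mathcal MD(t)=\int D(y)y^{-it}dy/y$. The function $s\mapsto\mathbb ED(sA)$ has transform $\varphi\,\mathcal MD$.

We have $D=g'$ for $g(y)=\int_0^\delta f(y+z)dz$. This function vanishes outside $\mathcal I$ and has $\|g\|_2\le|\delta|\|f\|_2$. Integration by parts gives

$$\mathcal MD=(1+it)\mathcal M(g/y),\qquad it\,\mathcal MD=\mathcal M(yD').$$

Plancherel's theorem in the variable $\log y$ now yields

$$\int|\mathcal MD(t)|^2\Big(1+\frac1{\delta^2(1+t^2)}+\frac{t^2}{T^2}\Big)dt\le K_{\mathcal I}\big(\|f\|_2^2+T^{-2}\|f'\|_2^2\big).$$

By definition, $|\varphi(t)|^2$ is at most $\omega(\delta,T)$ times the bracket in the integrand. One more application of Plancherel's theorem gives the claim. The derivative $f'$ was used only for the term containing $T$. ∎

### B. Proof of Th. 1

**• Capacity outer bound**

Assume $\Pr[A=0]=0$ and (5).

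*Step 1: fading in $[a_0,a_1]\subset(0,\infty)$.* Fix $\lambda\in(0,1/2]$. Take $\theta\equiv\lambda$ on

$$\mathcal G=\{|w|\le M,\ 1/M\le|s|\le M\}.$$

By Chebyshev's inequality, we can choose $M$ so that $\Pr[(W,S)\notin\mathcal G]\le\lambda$ for all admissible pairs.

Let $\chi$ be smooth, equal to one on $[a_0/(2M),2a_1M]$, and supported in $[a_0/(3M),3a_1M]$. Put $f(y)=\chi(y)\Psi(cy)$. For large $c$ and $(w,s)\in\mathcal G$ with $s>0$, we have $H(w,s)=\mathbb Ef(w/c+sA)$.

The density of $AS$ is bounded below on the support of $\chi$, so

$$\|f\|_2^2+c^{-2}\|f'\|_2^2\le K\|\Psi\|_*^2.$$

Bound the supremum in $J$ by the integral over $|w|\le M$. Apply Lem. 8 with $T=c$ and $\mathcal I=[a_0/(4M),4a_1M]$, and treat $s<0$ by reflection. This gives (7) with $\beta=K\omega(M/c,c)$, where $K$ may depend on $\lambda$.

Along $c_n$, this $\beta$ tends to zero. Indeed, for any $M'>1$, the range $c/M'\le|t|\le M'c$ contributes $o(1)$ to $\omega$ by (5). The remaining $t$ contribute at most $M^2(c^{-2}+M'^{-2})$.

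Lem. 7 gives $\limsup_n\mathcal C(P,c_n)\le\lambda+r(\lambda)$. Now let $\lambda\to0$.

*Step 2: general fading.* Reveal to the receiver a variable $G$ that says whether $A\in[1/M,M]$, $-A\in[1/M,M]$, or neither. Since $G$ is independent of $(U,X,S)$, capacity is at most the average of the three capacities with the conditional fading distributions. By (3), the third case contributes an amount that tends to zero as $M\to\infty$.

In the first two cases, the conditional distribution of $\log|A|$ has a bounded density with respect to its unconditional distribution $\nu$. Trigonometric polynomials with real frequencies are dense in $L^1(\nu)$. Multiplying $\nu$ by such a polynomial produces a finite combination of translates of $\varphi$, which still satisfies (5). Approximation in $L^1(\nu)$ gives uniform approximation of the transforms, so the conditional distributions satisfy (5).

Step 1 applies to both cases, after replacing $S$ by $-S$ in the second. Hence $\mathcal C(P,c_n)\to0$.

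**• Capacity inner bound**

We show that for each $M>1$ there are $\kappa,K$ such that, for all $c\ge1$ and $t\in[c/M,Mc]$,

$$\sqrt{\mathcal C_{\rm pk}(P,c)}\ge\kappa\Big(|\varphi(t)|-\Pr\big[A\ne0,\ |A|\notin[1/M,M]\big]\Big)-\frac Kc. \tag{9}$$

Let $U$ be uniform on $[0,2\pi)$ and independent of $S$. Then $\Theta=U+t\log|S|$, taken modulo $2\pi$, is also uniform and independent of $S$. With $x_0=\min\{\sqrt P,1/(2M^2)\}$, send

$$X=-x_0\operatorname{sgn}(\sin\Theta)\,1\{1\le S\le2\}.$$

Let $0\le\chi\le1$ be smooth, equal to one for $1/M\le|v|\le2M$, and zero outside $1/(2M)\le|v|\le3M$. Put $\tau=t/c$ and

$$b(v)=\frac2\pi\sin\Big(\frac{\tau x_0}v\Big)e^{-\tau^2/(2v^2)}.$$

On the support of $\chi$ we have $x_0/(3M^2)\le|\tau x_0/v|\le1$. Thus $g=\chi/b$, extended by zero, is bounded and Lipschitz uniformly in $\tau$.

Consider the bounded statistic

$$T=e^{iU}|Y/c|^{it}g(Y/c).$$

It has mean zero under the product of the marginals of $U$ and $Y$. Pinsker's inequality therefore gives $|\mathbb ET|\le K\sqrt{I(U;Y)}$.

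Uniformly in $v$ and $z$, with each term read as zero where its factor $g$ vanishes,

$$|v+z/c|^{it}g(v+z/c)=|v|^{it}g(v)e^{i\tau z/v}+O\big((1+z^2)/c\big).$$

For $|z|\le c/(4M)$ this follows by expanding $t\log(1+z/(cv))$. For larger $|z|$ it follows from boundedness.

Apply this with $v=AS$ and $z=X+Z$. The average of $e^{i\Theta}e^{i\tau(X+Z)/v}$ over $(\Theta,Z)$ is $b(v)$ if $1\le S\le2$, and zero otherwise. Hence

$$\mathbb ET=\mathbb E\big[|A|^{it}\chi(AS);\,1\le S\le2\big]+O(1/c).$$

In this expectation $\chi(AS)=1$ when $|A|\in[1/M,M]$, and $\chi(AS)=0$ when $A=0$. This proves (9).

If (5) fails, then $|\varphi(t_n)|$ is bounded below along a subsequence, with $t_n/c_n$ in a compact subset of $(0,\infty)$. Taking $M$ large in (9) shows that $\mathcal C(P,c_n)\not\to0$.

If $\Pr[A=0]>0$, send $X=U\sqrt P$ with $U=\pm1$ equiprobable and independent of $S$. Use $T=U\,1\{|Y-\sqrt P|\le1\}$. As $c\to\infty$,

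$$\mathbb ET\to\tfrac12\Pr[A=0]\big(\Pr[|Z|\le1]-\Pr[|Z-2\sqrt P|\le1]\big)>0,$$

and Pinsker's inequality applies again. This proves Th. 1.

For Remark 3, a receiver that knows $A$ multiplies the first statistic by $|A|^{-it}$. This replaces $|\varphi(t)|$ in (9) by $\Pr[A\ne0]$. The case $A\equiv0$ is trivial. ∎

### C. Proof of Th. 4

**• Choice of the distribution**

Fix $\eta\in(0,1)$. The distributions on $[1,1+\eta]$ form a compact metric space under weak convergence. For each integer $m\ge2$, the following two sets are open and dense.

- The distributions with $\operatorname{Re}\varphi(t)>1-1/m$ for some $t>m$. This set contains all finitely supported distributions, by simultaneous Diophantine approximation.
- The distributions with $\sup_{[c/m,mc]}|\varphi|<1/m$ for some $c>m$. This set contains all distributions with a density.

By Baire's theorem, some distribution lies in all these sets. It satisfies (5) along a sequence, so $\liminf\mathcal C(P,c)=0$. There is also a sequence $t_n\to\infty$ such that $t_n\log A\to0$ modulo $2\pi$ in probability.

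**• Capacity inner bound**

Fix $L,M>0$. Put $c=Mt_n$, $\alpha=P/(P+1)$ and

$$k(v)=\Big\lfloor\frac{2\pi\alpha Mv}L\Big\rfloor,\qquad G(y)=\frac L{2\pi}k(y/c)\,t_n\log|y|.$$

Let $X\sim\mathcal N(0,P)$ be independent of $S$, and let $U=(X+G(cS))\bmod L$. Write $\|\cdot\|_L$ for the distance to $L\mathbb Z$. The rate is

$$h(U|S)-h(U|Y)\ge h(X\bmod L)-\tfrac12\log\big(2\pi e\,\mathbb E\|U-G(Y)\|_L^2\big). \tag{10}$$

On the event $k(Y/c)=k(S)$,

$$G(Y)-G(cS)=\frac{Lk(S)}{2\pi}t_n\log A+\frac{Lk(S)}{2\pi}t_n\log\Big|1+\frac{X+Z}{cAS}\Big|.$$

As $n\to\infty$, the first term tends to zero modulo $L$ in probability. The second tends to $\alpha'(X+Z)$, where

$$\alpha'=\frac{Lk(S)}{2\pi MAS},\qquad|\alpha'-\alpha|\le\eta+\frac L{2\pi M|S|}.$$

The event $k(Y/c)\ne k(S)$ has upper limiting probability at most $\Pr[k((1-\eta)S)\ne k((1+2\eta)S)]$. For fixed $L,M$, this tends to zero with $\eta$. Neither of these two bounds depends on the distribution chosen on $[1,1+\eta]$.

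First choose $L$ so large that $h(X\bmod L)\ge\frac12\log(2\pi eP)-\varepsilon/2$. Since $\|\cdot\|_L$ is bounded and Lipschitz, we can then choose $M$ large and $\eta$ small so that

$$\limsup_n\mathbb E\|U-G(Y)\|_L^2\le e^{\varepsilon}\,\mathbb E\big((1-\alpha)X-\alpha Z\big)^2=\frac{e^\varepsilon P}{P+1}.$$

Substitution in (10) completes the proof. ∎

### D. Proof of Th. 5

Let $a_0$ and $a_1$ be the minimum and maximum of the support of $A$. Fix

$$\rho=(6/5)^{1/6},\qquad\mathcal I=[a_0/2,\rho^2a_1],\qquad s_0=\frac{a_0}{2\rho a_1},\qquad\eta=\min\{a_0/4,(\rho^2-\rho)a_1\}.$$

**• Capacity outer bound**

Assume (6) with $0<d<1$. We verify (7) with $\beta=0$.

*Step 1: a local Poincaré inequality.* We claim that every continuous $f$ satisfies

$$\min_m\int_{\mathcal I}|f-m|^2\le K\int_{s_0}^{\rho^3}\operatorname{Var}f(sA)\,ds, \tag{11}$$

with $K$ independent of $f$.

Put $F(x)=f(e^x)$, $B=\log A$, $b=\log a_1$ and $\mathcal J=\log\mathcal I$. Choose an integer $n>1/d$ and set $v=(\log\rho)/n$. Let $\chi\ge0$ be smooth and supported in $[b-v,b+v]$, with $\chi(b)>0$. Let $B_1,\dots,B_{2n}$ be i.i.d. with distribution proportional to $\chi\,dP_B$.

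Their characteristic function is a convolution of $\varphi$ with a Schwartz function, so it is $O(|t|^{-d/2})$. Thus $D=\sum_{j=1}^n(B_{2j-1}-B_{2j})$ has a nonnegative integrable characteristic function. Its density is continuous and positive at zero, and so is bounded below on some interval $[0,z_0]$. Therefore

$$\begin{aligned}
\int_0^{z_0}\!\!\int_{\mathcal J}|F(x+z)-F(x)|^2dx\,dz&\le K\,\mathbb E\int_{\mathcal J}|F(x+D)-F(x)|^2dx\\
&\le K\int_{\log s_0}^{3\log\rho}\mathbb E|F(y+B_1)-F(y+B_2)|^2dy\\
&\le K\int_{\log s_0}^{3\log\rho}\operatorname{Var}F(y+B)\,dy.
\end{aligned}$$

The second line telescopes over the $n$ independent summands of $D$ and changes variables, using $B_j\in[b-v,b]$. The third uses that $B_j$ has a bounded density with respect to $P_B$.

Now join any two points of $\mathcal J$ by $\lceil|\mathcal J|/z_0\rceil$ equal steps. Cauchy-Schwarz shows that $\iint_{\mathcal J^2}|F(x)-F(x')|^2dx\,dx'$ is at most a constant times the left-hand side above. This double integral equals $2|\mathcal J|\min_m\int_{\mathcal J}|F-m|^2$, which proves (11).

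*Step 2: a maximal inequality at one scale.* Fix $\sigma>0$. Put $N=c\sigma$ and $\mathcal V_\sigma=\int_{s_0}^{\rho^3}V(\sigma s)ds$. By (11) there is an $m$ such that

$$f(y)=(\Psi(Ny)-m)1_{\mathcal I}(y)$$

satisfies $\|f\|_2^2\le K\mathcal V_\sigma$. For $1\le s\le\rho$ and $|w|\le\eta N$, we have $H(w,\sigma s)=m+\mathbb Ef(w/N+sA)$.

Condition (6) gives $|\varphi(t)|^2\min\{1,\delta^2(1+t^2)\}\le K|\delta|^d$. The $L^2$ form of Lem. 8, on a fixed enlargement of $\mathcal I$, now yields

$$\int_1^\rho|H(w,\sigma s)-H(w',\sigma s)|^2ds\le K\Big(\frac{|w-w'|}N\Big)^d\mathcal V_\sigma\qquad(|w|,|w'|\le\eta N). \tag{12}$$

Let $\ell\ge1$ be an integer with $2^\ell\le\eta N$, and let $z\in[0,1)$. We reach each point $n+z$, for integers $-2^\ell\le n<2^\ell$, by dyadic chaining. First step from $0$ to $-2^\ell+z$. Then add the binary digits of $n+2^\ell$ in decreasing order.

For $0\le j\le\ell$, there are only $2^{\ell-j}$ possible steps of length $2^j$. At each level, bound the squared maximum by the sum of squares and apply (12). Minkowski's inequality gives

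$$\int_1^\rho\max_{-2^\ell\le n<2^\ell}\Delta(n+z,\sigma s)^2ds\le KN^{-d}\mathcal V_\sigma\Big(\sum_{j=0}^\ell2^{(\ell-j)/2}2^{jd/2}\Big)^2\le K2^\ell N^{-d}\mathcal V_\sigma. \tag{13}$$

The last step uses $d<1$. The constants do not depend on $\sigma$, $\ell$ or $z$.

*Step 3: summing over scales.* Fix $0<\epsilon\le1/2$ and define

$$\mathcal G_0=\Big\{1+|w|\le\frac{\eta c|s|}{2\rho}\Big\},\qquad\theta(w,s)=K_0(1+|w|)^{1+\epsilon}(c|s|)^{-d}e^{s^2/10}.$$

Let $\mathcal G$ be any Borel subset of $\mathcal G_0$. For $s\in[\sigma,\rho\sigma)$, split the range of $w$ according to $2^{\ell-1}\le1+|w|<2^\ell$. Only indices with $2^\ell\le\eta N$ occur, and on each piece

$$\theta\ge\kappa K_0\,2^{\ell(1+\epsilon)}N^{-d}e^{\sigma^2/10}.$$

Integrate (13) over $z$ and sum the resulting series in $2^{-\ell\epsilon}$. With $p_S$ the standard normal density,

$$\mathbb E[J(S);\sigma\le S<\rho\sigma]\le\frac K{K_0}\,\sigma p_S(\sigma)e^{-\sigma^2/10}\mathcal V_\sigma\le\frac K{K_0}\int_{s_0\sigma}^{\rho^3\sigma}V(s)p_S(s)ds.$$

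The last step uses $p_S(\sigma)e^{-\sigma^2/10}=p_S(\rho^3\sigma)$.

As $\sigma$ runs over the integer powers of $\rho$, the intervals of integration have bounded overlap. Negative $s$ is handled by reflection. Hence (7) holds with $\beta=0$ for a large enough constant $K_0$.

*Step 4: evaluation.* Separating the event $|S|\le c^{-2/3}$ and using Chebyshev's inequality for $W$ gives

$$\Pr[(W,S)\notin\mathcal G_0]\le Kc^{-2/3}.$$

For $\sigma\ge0$, Hölder's inequality and $\mathbb EW^2\le P+1$ give

$$\mathbb E[\theta;|S|>\sigma]\le Kc^{-d}\Big(\mathbb E\big[|S|^{-2d/(1-\epsilon)}e^{2S^2/5};|S|>\sigma\big]\Big)^{(1-\epsilon)/2}. \tag{14}$$

For (a), take $\mathcal G=\mathcal G_0$, $\sigma=0$ and $\epsilon<1-2d$. The last expectation is then finite. Lem. 7 gives

$$\mathcal C(P,c)\le Kc^{-d}+Kc^{-2/3}\log c=O(c^{-d}).$$

For (b), we have $|W|\le\sqrt P+|Z_1|$, and the right-hand side is independent of $S$. Hence $\mathbb E\theta\le Kc^{-d}$ for every $d<1$, and $\Pr[(W,S)\notin\mathcal G_0]\le K/c$. Lem. 7 gives $\mathcal C_{\rm pk}(P,c)=O(c^{-d})$.

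For (c), take $\sigma=c^{-2d/(1+2d)}\ge c^{-2/3}$ and $\mathcal G=\mathcal G_0\cap\{|s|>\sigma\}$. We may use $\lambda=K\sigma$. The bound (14) is at most

$$Kc^{-d}\sigma^{(1-\epsilon)/2-d}=K\sigma^{1-\epsilon/2}.$$

Since $\epsilon$ is arbitrarily small, (c) follows.

**• Capacity inner bound**

Take $t=c$ in (9), with $M$ so large that $A\in[1/M,M]$. Then

$$|\varphi(c)|^2\le K\big(\mathcal C_{\rm pk}(P,c)+c^{-2}\big).$$

Since $\mathcal C_{\rm pk}\le\mathcal C$, this proves the remaining directions of (a) and (b).

For (d), let $\log A$ have density $\frac d2x^{d/2-1}$ on $(0,1)$. Then

$$\varphi(t)=\tfrac d2\,t^{-d/2}\int_0^tx^{d/2-1}e^{ix}dx,$$

so (6) holds.

For a constant $M$, define $\sigma,N,L$ by $N=c\sigma$, $L=MN^{d/2}$ and $\sigma L^2=P$. Then $N\asymp c^{1/(1+d)}$, $\sigma\asymp N^{-d}$, and $4\le L\le N$ for large $c$. Let $U$ be uniform on $[0,L)$ and independent of $S$. The input

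$$X=\big((U-cS)\bmod L\big)\,1\{|S|\le\sigma\}$$

meets the power constraint. Consider the event

$$\mathcal E=\{\|Y-U\|_L\le2,\ |Y|\le4N\}.$$

It contains $\{|S|\le\sigma,\ A\le1+1/N,\ |Z|\le1\}$. Its probability is therefore $p\ge\kappa_0\sigma N^{-d/2}$ for large $c$, with $\kappa_0$ independent of $M$. Under the product of the marginals of $U$ and $Y$, its probability is

$$q=\frac4L\Pr[|Y|\le4N]\le\frac4L\Pr[|cAS+Z|\le5N]\le\frac{40\sigma}L.$$

Choose $M$ so that $p\ge e^2q$. Data processing gives

$$I(U;Y)\ge p\log(p/q)-p\ge p\ge\kappa c^{-3d/(2+2d)}.$$

Finally, $3d/(2+2d)<d$ when $d>1/2$. ∎

### E. Proof of Th. 6

**• Capacity outer bound**

Let $f$ be the density of $A$. We first show that if $D$ is independent of $A$ and $\mathbb ED^2=\delta^2$, then

$$I(D;D+A)\le K\min\{\delta^{1/2},\delta^{4/5}\}. \tag{15}$$

For $\delta\ge1/2$, use the Gaussian bound on $h(D+A)$ together with $h(A)\ge-\log\|f\|_\infty$.

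For $0<\delta<1/2$, use the reference density $(1-\delta)f+\delta k$, where $k$ is the Cauchy density. Split $f_v=f(\cdot-v)$ as $\min\{f_v,f\}+(f_v-f)^+$. The log-sum inequality gives

$$I(D;D+A)\le\log\frac1{1-\delta}+\int\mathbb E(f_D-f)^+(y)\,\log\frac{\pi\|f\|_\infty(1+y^2)}\delta\,dy.$$

By bounded variation, the measure $\mathbb E(f_D-f)^+dy$ has mass at most $K\delta$. Its second moment is at most $\mathbb E(D+A)^2\le K$. Jensen's inequality bounds the right-hand side by $K\delta\log(1/\delta)$, which proves (15).

Now use (3), and discard the noise $Z$ by data processing. Given $S=s$, apply (15) to $D=X/(cs)$. Put $\sigma=c^{-2/3}$. Use the exponent $1/2$ for $|s|\le\sigma$ and the exponent $4/5$ otherwise. Hölder's inequality gives

$$\mathcal C(P,c)\le Kc^{-1/2}\big(\mathbb E[|S|^{-2/3};|S|\le\sigma]\big)^{3/4}+Kc^{-4/5}\big(\mathbb E[|S|^{-4/3};|S|>\sigma]\big)^{3/5}\le K\sigma.$$

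**• Capacity outer bound for Gaussian fading**

By scaling, let $A\sim\mathcal N(\mu,1)$. Put $\sigma=c^{-2/3}$ and $\Lambda=\log c$. We apply Lem. 7 with

$$\mathcal G=\{0<|w|\le c\sigma\Lambda,\ s\ne0\},\qquad\lambda=\frac{(P+1)\sigma}{\Lambda^2}.$$

This $\lambda$ is valid by Chebyshev's inequality. Write $x=w/(cs)$.

If $|s|>\sigma\Lambda$, then $|x|\le1$. Cauchy-Schwarz and the $\chi^2$ divergence between two Gaussians give

$$\Delta(w,s)^2\le(e^{x^2}-1)V(s)\le2x^2V(s). \tag{16}$$

If $|s|\le\sigma\Lambda$, we compare instead with a larger state $s'\in[\sqrt\sigma,1]$. Let $g_m$ be the $\mathcal N(m,u^2)$ density. For $|m|\le1$ and $0<u\le1/2$, the substitution $y=m+uz$ gives

$$\int g_m^2/f\le K/u,\qquad\int(\partial_mg_m)^2/f\le K/u^3.$$

For large $c$, both $(w+csA)/(cs')$ and $sA/s'$ have densities of this form, with $u=|s|/s'$. Their means $m_1,m_0$ satisfy $|m_1-m_0|=u|x|$. Subtract $H(0,s')$ from $\Psi$ and apply Cauchy-Schwarz:

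$$\Delta(w,s)^2\le V(s')\int\frac{(g_{m_1}-g_{m_0})^2}f\le K\frac{s'}{|s|}\min\{1,x^2\}V(s').$$

Integrate against $ds'/s'$ over $[\sqrt\sigma,1]$, which has total mass $\Lambda/3$. This gives

$$\Delta(w,s)^2\le\frac{K\min\{1,x^2\}}{\Lambda|s|}\,\mathbb EV(S). \tag{17}$$

Let $\zeta(s)=\max\{|s|/\sigma,\sigma/|s|\}^{1/2}$, so that $\int ds/(|s|\zeta(s))=8$. Choose

$$\theta(w,s)=\begin{cases}K_0x^2,&|s|>\sigma\Lambda,\\ K_0\Lambda^{-1}\zeta(s)\min\{1,x^2\},&|s|\le\sigma\Lambda.\end{cases}$$

By (16) and (17), condition (7) holds with $\beta=0$ for a large constant $K_0$. Moreover,

$$\mathbb E[\theta;\mathcal G]\le\frac{K\,\mathbb EW^2}{(c\sigma\Lambda)^2}+\frac K\Lambda\Big(\mathbb E\big[(\sigma/|S|)^{1/2};|S|\le\sigma\big]+\frac{\mathbb EW^2}{(c\sigma)^2}\Big)\le\frac{K\sigma}\Lambda.$$

Since also $r(\lambda)\le K\sigma/\Lambda$, Lem. 7 gives $\mathcal C(P,c)\le Kc^{-2/3}/\log c$.

**• Capacity inner bound**

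Choose $a$ with $\Pr[|A|\le a]\ge0.9$, and now define $\sigma$ by $16a^2c^2\sigma^3=P$. With $U=\pm1$ equiprobable and independent of $S$, send

$$X=4ac\sigma\,U\,1\{|S|\le\sigma\}.$$

This input meets the power constraint. Let $p_\pm=\Pr[\,|Y-4ac\sigma|<2ac\sigma\mid U=\pm1]$.

Given $|S|\le\sigma$, we have $|cAS+Z|<2ac\sigma$ with probability at least $0.8$ for large $c$, because $c\sigma\to\infty$. When $|S|>\sigma$, the output does not depend on $U$. Hence

$$p_+-p_-\ge0.6\Pr[|S|\le\sigma]\ge\kappa\sigma,$$

$$p_+\le\Pr[|S|\le\sigma]+\Pr[|cAS+Z|\le6ac\sigma]\le K\,\mathbb E\min\{1,\sigma/|A|\}.$$

Data processing and the Hellinger lower bound on relative entropy give

$$\mathcal C(P,c)\ge\frac{(p_+-p_-)^2}{16p_+}\ge\frac{\kappa\sigma^2}{\mathbb E\min\{1,\sigma/|A|\}}.$$

Since $f$ is bounded, the denominator is $O(\sigma\log(1/\sigma))$. It is $O(\sigma)$ when $\mathbb E|A|^{-1}<\infty$. As $\sigma\asymp c^{-2/3}$, these are the two inner bounds of the theorem. ∎
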